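# How Many Tests per Step? A Sample Complexity Dichotomy for Factored ACNO-MDPs with Partly Known Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Action-Contingent Noiselessly Observable MDP (ACNO-MDP), an agent can pay to see the entire state. In the clinical applications behind this model, a test reveals one variable and only a few tests can be run at once. We determine how many simultaneous tests sample-efficient reinforcement learning requires.

We consider states with $d$ finite-valued variables, at most $q$ of which can be tested at each step of an episode of length $H$. The initial distribution, the return function and an arbitrary part of the time-dependent dynamics are known. Every remaining update applies an unknown member of a fixed finite library $\mathcal F$ to $k$ unknown parents. We define an integer $q^*(\mathcal F)\le k$, computable by linear programming, and prove a dichotomy. If $q\ge q^*(\mathcal F)$, polynomially many episodes suffice, with no bound on computation. Otherwise some choice of the known part, with $d=\mathrm{poly}(H)$ and bounded in-degree, forces $2^{\Omega(H/\log H)}$ episodes.

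For example, the rule "at least $t$ of $k$ parents are abnormal" requires exactly $\min(t,k-t+1)$ tests, although one test identifies it from unlimited data.

## 1 Introduction

Reinforcement learning (RL) in partially observable Markov decision processes (POMDPs) can require exponentially many episodes [19]. Nam, Fleming and Brunskill [1] showed that this obstacle disappears when the agent may buy an exact observation of the state. Their *Observe-then-Plan* algorithm observes at every step, estimates a model, and then computes a policy that observes only when doing so is worth the price.

This approach needs a measurement of the whole state, and its sample complexity grows with the number of states. Both requirements are demanding in the settings that motivate it.

**Partial tests in healthcare.** The sepsis simulator [2] used in [1] describes a patient through separate vital signs. A realistic description has many more variables, and a clinician can order only a small panel of tests at a time. The dynamics are often partly understood. One may know that a complication follows when several indicators are abnormal, without knowing which indicators are responsible.

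**Partial tests on devices.** A device with a power limit may run only a few sensors simultaneously. Its own dynamics may be known while those of its user must be learned.

Without structure, a budget of even $d-1$ out of $d$ variables leaves learning exponentially hard [4]. We therefore ask which local mechanisms can be learned with a given budget, whatever known system they are embedded in.

**Our contributions.** We assume a known initial distribution and return function, and we count episodes rather than computation.

- We classify every finite library of mechanisms (Theorem 1). At or above an explicit budget $q^*(\mathcal F)$, the sample complexity is polynomial in $d$, $H$ and the number of actions, and scales as $\epsilon^{-2}$. Below it, the worst case over the known part is exponential in $H/\log H$.
- We give an algorithm, *Probe-then-Plan*, that attains the threshold without knowing the dependency graph (Theorem 2). The classification extends to compact semialgebraic libraries in which any two mechanisms share a conditional distribution (Theorem 3).
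- We compute the threshold for every single Boolean gate, for low-degree probability models and for unrestricted probability tables (Section 6). It can be much smaller than the number of parents and much larger than the budget needed for identifiability.

## 2 Related work

Nam et al. [1] obtain $\tilde O(S^5A^2H^5/\epsilon^3)$ episodes for $S$ states, $A$ actions and per-step rewards in $[0,1]$. Later guarantees cover states revealed in hindsight [5] and action-triggered observations in linear MDPs [6]. Each observation in these works reveals the whole state. Guarantees for weakly revealing POMDPs [7] need observations to determine the state distribution, which small panels generally do not. Yin et al. [3] study the acquisition of individual features empirically.

The closest RL work is by Shi, Liang and Shroff [4], whose agent also queries a limited number of coordinates. Besides the hardness result above, they prove regret bounds in two subclasses. One has independently evolving coordinates, and the other has an auxiliary signal that reveals the unqueried ones. We allow interacting coordinates and have no auxiliary signal. Factored MDPs are learnable under full observation [8], including when the graph is unknown [9, 10].

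The supervised counterpart of our problem is learning with a restricted focus of attention [11]. Birkendorf et al. [12] characterize learnability there through indistinguishable scenarios. Cesa-Bianchi et al. [13] separate one observed attribute from two in linear regression, and Ben-David and Sabato [14] learn Bayesian networks from $k+1$ variables per sample. A distribution-free supervised lower bound may choose a different input distribution for each target. Ours cannot, because inputs are generated from a known initial distribution by the system itself. Overcoming this is our main technical step.

Several ingredients are borrowed. These are the duality between low-degree polynomials and bounded indistinguishability [15], secret sharing against probes [16], and combination locks [19]. Our geometric cancellation across layers was suggested by the lower bounds of Beigel [17] and Thaler [18] for ODD-MAX-BIT.

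## 3 Problem setting

**Factored ACNO-MDPs.** A state is a vector $x\in\Sigma^d$, where $\Sigma=\mathbb Z_L$ and $L\ge2$. An episode starts at $x_1\sim b_0$. At each step $h=1,\dots,H+1$, the agent selects a *panel* $W_h\subseteq[d]$ with $|W_h|\le q$ and sees $x_{h,W_h}$. If $h\le H$, it then selects one of $A$ actions, $a_h$.

The *return* is a known function of the states, actions and panels, scaled to $[0,1]$. It can therefore include arbitrary testing costs. Its value is disclosed when the episode ends. Policies may use all earlier test results. A policy is $\epsilon$-optimal if its expected return is within $\epsilon$ of the best policy with the same budget $q$.

Given the past and the action, the coordinates of $x_{h+1}$ are independent. Coordinate $i$ has law $p_j(\cdot\mid x_h)$, where $j=(h,i,a_h)$. We call $j$ a *slot*. There are $J=dAH$ slots.

**Libraries.** A *library* $\mathcal F$ is a set of kernels from $\Sigma^k$ to $\Sigma$, where $1\le k\le d$. An *instance* tells the learner $b_0$, the return function and the kernels of some of the slots. These known kernels are arbitrary, and there may be none. Every other slot has the form

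$$p_j(\cdot\mid x)=f_j(\cdot\mid x_{U_j}),$$

with an unknown $f_j\in\mathcal F$ and an unknown ordered $k$-tuple $U_j$ of distinct variables. A *model* specifies all the $f_j$ and $U_j$.

**Separation.** Fix $f,g\in\mathcal F$, possibly equal. For $z=(u,v)\in\Sigma^{2k}$, put

$$f_+(\cdot\mid z)=f(\cdot\mid u),\qquad f_-(\cdot\mid z)=g(\cdot\mid v),\qquad \Delta(z)=\mathrm{TV}\big(f_+(\cdot\mid z),f_-(\cdot\mid z)\big).$$

A *statistic of order $q$* is a function

$$T(z,y)=\sum_{W\subseteq[2k],\,|W|\le q}T_W(z_W,y).$$

It is *normalized* if $\sum_W\|T_W\|_\infty\le1$. Write $T^\pm(z)=\sum_y f_\pm(y\mid z)T(z,y)$. Throughout, $\mu[\phi]$ denotes the integral of $\phi$ under $\mu$.

**Definition 1.** The pair $(f,g)$ is *separated at order $q$ with margin $\gamma\in(0,1]$* if some normalized statistic of order $q$ satisfies one of the following:

- **(S1)** For all $z$, $T^+(z)\ge0\ge T^-(z)$ and $T^+(z)-T^-(z)\ge\gamma\Delta(z)$.
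- **(S2)** For all $z$, $T^+(z)-T^-(z)\ge\gamma$.

The *testing number* $q^*(\mathcal F)$ is the least $q\ge1$ at which every pair is separated with some positive margin.

After rescaling $T$, each condition is a linear feasibility problem that does not involve $d$ or $H$. Condition (S2) is impossible when $f$ and $g$ *share a row*, meaning that $\Delta(z)=0$ for some $z$. In particular, it is impossible when $f=g$. Proposition 1 shows that $q^*(\mathcal F)\le k$.

## 4 Algorithm

Fix an order $q_0\le\min(q,k)$. For a policy $\pi$, a slot $j=(h,i,a)$ and a panel $W$ of size $q_0$, the *probe* $(\pi,j,W)$ is the following episode. Follow $\pi$ through step $h-1$, test $W$ at step $h$, play $a$, and test variable $i$ at step $h+1$. The outcome is $(x_{h,W},x_{h+1,i})$.

As in [1], exploration precedes planning. Since complete states are never seen, the algorithm compares entire models with the probe data. Let $P_M^\pi$ be the law of the complete trajectory, including untested variables, under model $M$ and policy $\pi$.

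---

**Algorithm 1** Probe-then-Plan, with parameters $\eta,N_1,N_2$

1. Let $\mathcal V$ be the set of all models.
2. Repeat at most $N_1$ times:
   - Find $M,M'\in\mathcal V$ and $\pi$ with $\mathrm{TV}(P_M^\pi,P_{M'}^\pi)>\epsilon/2$. If there are none, go to step 3.
   - Run every probe $(\pi,j,W)$ for $N_2$ episodes.
   - Delete from $\mathcal V$ each model whose prediction for some probe differs from the empirical law by more than $\eta/2$ in $\ell_1$.
3. Return an optimal policy of any model in $\mathcal V$, or any policy if $\mathcal V$ is empty.

---

Exploration does not use the return, so one data set serves all rewards and test prices. We do not claim that the search or the planning step is computationally efficient.

## 5 Analysis

**Theorem 1 (Dichotomy).** *Fix a finite library $\mathcal F$ and a budget $q\ge1$, and write $q^*=q^*(\mathcal F)$. Constants may depend on $\mathcal F$ and $q$.*

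*(i) If $q\ge q^*$, then for every instance and $\epsilon,\delta\in(0,1)$, Probe-then-Plan returns an $\epsilon$-optimal policy with probability at least $1-\delta$ after*

$$\tilde O\!\left(\frac{d^{\,k+q^*}(dAH)^6}{\epsilon^2}\right)$$

*episodes.*

*(ii) If $q<q^*$, then for every sufficiently large $n$ there is an instance with $A=2$, $n\le H=O(n\log n)$ and $d=\mathrm{poly}(n)$, whose known kernels have $O(1)$ parents, with the following property. Any learner that returns a $1/4$-optimal policy with probability at least $1/2$ in every model needs at least $2^n/(16n)-1$ episodes.*

*Part (ii) also holds for infinite libraries.*

The instances in (ii) have a correlated initial distribution, and their known kernels need not belong to $\mathcal F$. Thus $q^*$ is the budget needed to learn the library inside every known system.

Table 1: Guarantees under different observation budgets.

| Work | Variables seen per step | Dynamics | Guarantee |
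|---|---|---|---|
| Nam et al. [1] | $d$ | tabular | polynomial in $S=L^d$ |
| Strehl et al. [9] | $d$ | $k$ unknown parents | polynomial for fixed $k$ |
| Shi et al. [4] | $q<d$ | unstructured | exponential lower bound |
| Shi et al. [4] | $q<d$ | independent variables, or a revealing signal | square-root regret |
| Theorem 1 | any fixed $q$ | any finite library, unknown parents, arbitrary known part | polynomial if and only if $q\ge q^*$ |

Part (i) follows from the next theorem, because a finite library has a positive smallest margin.

**Theorem 2.** *Let $\mathcal F$ be any library whose pairs are all separated at order $q_0\le\min(q,k)$ with a common margin $\gamma$. With probability at least $1-\delta$, Probe-then-Plan returns an $\epsilon$-optimal policy after*

$$\tilde O\big(d^{\,k+q_0}J^6L^{6k+q_0+1}\gamma^{-4}\epsilon^{-2}\big)$$

*episodes.*

Libraries with continuous parameters may lack a common margin. The next result covers many of them. A library is *semialgebraic* if its set of probability tables is defined by finitely many polynomial equations and inequalities, combined by unions and intersections.

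**Theorem 3.** *Let $\mathcal F$ be compact and semialgebraic. If every pair satisfies (S1) at order $q_0\le\min(q,k)$, each with its own positive margin, then $\mathrm{poly}(d,A,H,1/\epsilon,\log(1/\delta))$ episodes suffice. The degree of the polynomial depends on $\mathcal F$. In particular, if any two members of $\mathcal F$ share a row, polynomial sample complexity on all instances is possible if and only if $q\ge q^*(\mathcal F)$.*

*Proof sketch.* Complete proofs are in Appendix A.

For the upper bound, interpreting a small panel requires a model of the untested variables, so errors could multiply from step to step. We couple two models and follow only the trajectories on which they still agree. The signs in (S1) bound the disagreement on these trajectories by an observable quantity, with no contribution from earlier errors.

For the lower bound, failure of separation gives two input distributions, one for each candidate mechanism, that make the candidates look identical to $q$ tests. An environment could conceal the true mechanism by supplying the matching inputs. Its known part, however, does not know which mechanism is true. It must find out by running the mechanism, and this leaves a trace in the learner's data.

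We let each episode find out at a random one of $n$ layers. Episodes that found out one layer earlier perturb their inputs to cancel the trace exactly, including its correlations across time. Each unit of probability can cover for two units at the next layer. Only the first layer is left uncovered, and it has probability about $2^{-n}$.

## 6 Testing numbers of common mechanisms

Table 2: Exact testing numbers for binary variables.

| Library | $q^*$ |
|---|---|
| OR of $k$ parents, or AND of $k$ parents | $1$ |
| At least $t$ of $k$ parents, for a fixed $1\le t\le k$ | $\min(t,k-t+1)$ |
| Parity of $k$ parents | $k$ |
| All probabilities of polynomial degree at most $b$, for $1\le b\le k/2$ | $2b$ |
| All probability tables on $k$ parents | $k$ |

### 6.1 Arbitrary probability tables

**Proposition 1.** *Every pair of kernels satisfies (S1) at order $k$ with margin $1/(2L^{k+1})$.*

*Proof.* We use elementary proper scores [20]. For $c\in\Sigma$ and $t\in[0,1]$, let

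$$T_{c,t}(u,v,y)=\big(\mathbf 1[f(c\mid u)>t]-\mathbf 1[g(c\mid v)>t]\big)\big(\mathbf 1[y=c]-t\big).$$

Checking the three values of the first factor gives $T_{c,t}^+\ge0\ge T_{c,t}^-$. When $t=\min\{f(c\mid u),g(c\mid v)\}$, the difference $T_{c,t}^+-T_{c,t}^-$ equals $|f(c\mid u)-g(c\mid v)|$.

Sum over $c$ and over the at most $2L^k$ values $t$ taken by $f(c\mid\cdot)$ or $g(c\mid\cdot)$. The sum satisfies $T^+-T^-\ge2\Delta$, and dividing by $4L^{k+1}$ normalizes it. $\square$

### 6.2 Boolean gates

For a nonempty proper subset $Z$ of $\{0,1\}^k$, let $\mathrm{zdeg}(Z)$ be the least degree of a polynomial that is nonnegative on the cube and vanishes exactly on $Z$. Such zero sets are the facial sets of log-linear models [25].

**Proposition 2.** *For a nonconstant Boolean function $f$,*

$$q^*(\{f\})=\min\{\mathrm{zdeg}(f^{-1}(0)),\ \mathrm{zdeg}(f^{-1}(1))\}.$$

*The same holds if the output is flipped with a fixed probability below $1/2$.*

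*Proof.* Only (S1) is possible. Suppose $P\ge0$ has degree at most $q$ and zero set $f^{-1}(c)$. Take $T=\mathbf 1[y=c](P(v)-P(u))$. Then

$$T^+=\mathbf 1[f(u)=c]P(v)\ge0,\qquad T^-=-\mathbf 1[f(v)=c]P(u)\le0.$$

One of these is nonzero whenever $f(u)\ne f(v)$, so (S1) holds after rescaling.

Conversely, let $T$ satisfy (S1) at order $q$. If $f(u)=f(v)$, then $T^+=T^-$, so both vanish. Define

$$P_1(v)=\sum_{u\in f^{-1}(1)}T(u,v,1),\qquad P_0(u)=-\sum_{v\in f^{-1}(0)}T(u,v,0).$$

Each $P_c$ is nonnegative, has degree at most $q$ and vanishes on $f^{-1}(c)$. Suppose both have additional zeros, say $P_1(v)=0$ with $f(v)=0$ and $P_0(u)=0$ with $f(u)=1$. Then $T^+(u,v)=T^-(u,v)=0$ while $\Delta(u,v)=1$, contradicting (S1).

Output noise rescales $\Delta$ and acts invertibly on the $y$-argument of a statistic, so it does not affect separation. $\square$

Consider $f(u)=\mathbf 1[|u|\ge t]$. The polynomial $\binom{|u|}{t}$ shows that $\mathrm{zdeg}(f^{-1}(0))\le t$. Averaging any admissible polynomial over permutations [21] gives a nonzero univariate polynomial with $t$ roots, so equality holds. Symmetrically, $\mathrm{zdeg}(f^{-1}(1))=k-t+1$.

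A polynomial of degree below $k$ has equal averages on even and odd inputs. Hence parity has testing number $k$. By Proposition 1, so does the library of all tables.

**Identifiability is not enough.** For a threshold gate, the order-one statistic $T=(2y-1)(|u|-|v|)$ satisfies $T^+-T^-\ge2\Delta$, as in Chow's argument [22]. Suppose two models have identical single-variable probe laws under $\pi$. If their state laws at step $h$ agree, this inequality forces their kernels at that step to agree almost surely. By induction, their trajectory laws are equal. One test therefore identifies the dynamics, yet majority of three parents needs two tests for polynomial sample complexity.

### 6.3 Low-order interactions

**Proposition 3.** *Let $\mathcal F$ consist of all binary kernels for which $f(1\mid u)$ has degree at most $b$, where $1\le b\le k/2$. Then $q^*(\mathcal F)=2b$, and $2b$ tests give polynomial sample complexity.*

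*Proof.* The statistic $T=(y-g(1\mid v))^2-(y-f(1\mid u))^2$ has order $2b$ and satisfies $T^\pm=\pm\Delta^2$. Thus every pair satisfies (S1). Since $\mathcal F$ is a polytope, Theorem 3 applies.

For the converse, use $\pm1$ values. Let $f=g$ have mean $\frac23\chi_1+\frac13\chi_2$, where $\chi_1$ and $\chi_2$ are the products of the first and second blocks of $b$ inputs.

For $\sigma=\pm1$, define a law $\mu_\sigma$ on $(u,v)$ as follows. Draw a uniform sign $V$ and a sign $U$ with $\mathbb E[U\mid V]=-\sigma V/2$. The vectors $u$ and $v$ share a first block with product $U$. Their second blocks have products $V$ and $-V$. These three blocks are independent and uniform given their products, and all other coordinates are constant.

Under $\mu_\sigma$ and $f_\sigma$, the signs $y,U,V$ have mean zero, $\mathbb E[yV]=0$ and $\mathbb E[yU]=1/2$. Fewer than $2b$ coordinates complete at most one block. Hence $\mu_+[T^+]=\mu_-[T^-]$ for every statistic of order below $2b$.

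Condition (S1) would give $\mu_+[T^+]-\mu_-[T^-]\ge\gamma\min(\mu_+,\mu_-)[\Delta]$. This is positive, because the two laws have the same support and $\Delta=1/3$ there. So (S1) fails, and (S2) fails because $f=g$. $\square$

## 7 Conclusion

For a finite library embedded in arbitrary known dynamics, a linear program on pairs of mechanisms determines the number of simultaneous tests needed for sample-efficient RL. Observing before planning works at this budget, and below it no strategy works on all instances.

We have not optimized the polynomial in the upper bound, and we do not address computation or regret. Infinite libraries outside Theorems 2 and 3 are not fully classified. If the known kernels must themselves belong to the library, our upper bound still applies, but a smaller budget might suffice. Determining that budget is an open problem.

# Appendix A. Proofs

## A.1 Upper bounds

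Fix two models $M,M'$ and a policy $\pi$. Let $\mu_h,\mu'_h$ be their state laws at step $h$, and put $\Delta_j(x)=\mathrm{TV}(p_j(\cdot\mid x),p'_j(\cdot\mid x))$. Write $h(j)$ for the step of slot $j$.

Run both models with the same initial state and policy randomness. While their trajectories agree, couple each next coordinate maximally. Let $e_h$ be the probability that the state sequences differ by step $h$. Let $\lambda_h(x)$ be the probability that they agree through step $h$ and are then at $x$. We have $e_1=0$ and

$$\lambda_h\le\min(\mu_h,\mu'_h),\qquad e_{h+1}\le e_h+\sum_{j:h(j)=h}\lambda_h[\Delta_j].\tag{1}$$

In particular,

$$\mathrm{TV}(P_M^\pi,P_{M'}^\pi)\le\sum_j\mu_{h(j)}[\Delta_j].\tag{2}$$

**Proof of Theorem 2.** Set

$$\theta=\frac{\epsilon}{4JL^{2k}},\qquad \eta=\frac{\gamma^2\theta}{2J},\qquad N_1=Jd^kL^{2k}\lceil\log_2(1/\theta)\rceil,$$

$$N_2=\left\lceil 8\eta^{-2}\big(L^{q_0+1}+\ln(N_1Jd^{q_0}/\delta)\big)\right\rceil.$$

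The empirical law of $N$ samples on $D$ outcomes has $\ell_1$ error above $t$ with probability at most $2^De^{-Nt^2/2}$ [23]. Hence, with probability at least $1-\delta$, every empirical probe law is within $\eta/2$ of the truth. We work on this event.

The true model $M^*$ is never deleted. Every surviving model predicts all past probes to within $\eta$ of $M^*$. By Lemma 1 below, its discrepancies from $M^*$ satisfy

$$\mu^{\pi}_{h(j)}[\Delta_j]\le\theta/2\tag{3}$$

for every slot $j$ and every previously selected $\pi$. Here $\mu_h^\pi$ is the true state law.

A *cell* is a triple consisting of an unknown slot $j$, a candidate parent tuple $U$ and a value $z\in\Sigma^{2k}$. Its event is $\{(x_{U_j^*},x_U)=z\}$ at step $h(j)$, where $U_j^*$ is the true tuple. There are at most $Jd^kL^{2k}$ cells.

Suppose the search finds a policy $\pi$. One of the two models it finds is at distance more than $\epsilon/4$ from $M^*$ under $\pi$. For that model, (2) gives a slot with $\mu^\pi_{h(j)}[\Delta_j]>\epsilon/(4J)$. The function $\Delta_j$ is constant on each cell associated with that model's parent tuple. Some such cell $c$ therefore has

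$$\mu^\pi_{h(j)}(c)\,\Delta_j(c)>\theta.$$

Charge the round to $c$. Its probability under $\pi$ exceeds $\theta$. By (3), it also exceeds twice its probability under every earlier policy. Each cell is thus charged at most $\lceil\log_2(1/\theta)\rceil$ times.

It follows that no disagreement remains after at most $N_1$ rounds. Every surviving model then evaluates every policy to within $\epsilon/2$, so the output is $\epsilon$-optimal. The number of episodes is at most $N_1Jd^{q_0}N_2$, which is the stated bound. $\square$

**Lemma 1 (Errors do not compound).** *Assume the hypothesis of Theorem 2 and let $\eta\le\gamma^2/(4J)$. If all probe laws of $M$ and $M'$ under $\pi$ are within $\eta$ in $\ell_1$, then $\mu_{h(j)}[\Delta_j]\le J\eta/\gamma$ for every $j$.*

*Proof.* We show by induction on $h$ that $\lambda_h[\Delta_j]\le\eta/\gamma$ whenever $h(j)=h$. Known slots have $\Delta_j=0$. By (1), the induction hypothesis gives $e_h\le(J-1)\eta/\gamma$.

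Suppose slot $j$ uses $(f,U)$ in $M$ and $(g,U')$ in $M'$. Take a separating statistic for $(f,g)$ and substitute $z=(x_U,x_{U'})$. Each summand depends on $y$ and at most $q_0$ state variables, even if the tuples overlap. Normalization gives

$$\mu_h[T^+]-\mu'_h[T^-]\le\eta.\tag{4}$$

If (S2) held, the left side would be at least

$$\gamma-\|\mu_h-\mu'_h\|_1\ge\gamma-2e_h\ge\gamma/2>\eta.$$

So (S1) holds. Its signs, together with (1) and (4), give

$$\gamma\lambda_h[\Delta_j]\le\lambda_h[T^+]+\lambda_h[-T^-]\le\mu_h[T^+]+\mu'_h[-T^-]\le\eta.$$

This completes the induction. Finally, $\mu_h[\Delta_j]\le\lambda_h[\Delta_j]+e_h\le J\eta/\gamma$. $\square$

**Proof of Theorem 3.** We use the Łojasiewicz inequality [24, Corollary 2.6.7]. Let $\Phi,\Psi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set. If $\Psi=0$ implies $\Phi=0$, then $\Phi^N\le C\Psi$ for some constants $N\ge1$ and $C>0$.

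Apply this to tuples $(f,g,\mu,\mu')$, where $f,g\in\mathcal F$ and $\mu,\mu'$ are laws on $\Sigma^{2k}$. Let $\Phi=\min(\mu,\mu')[\Delta]$. Let $\Psi$ be the largest $\ell_1$ distance, over $|W|\le q_0$, between the laws of $(z_W,y)$ under $(\mu,f_+)$ and $(\mu',f_-)$. If $\Psi=0$, then (S1) gives $\gamma\Phi\le\mu[T^+]-\mu'[T^-]=0$, as required.

Now suppose two models have probe laws within $\eta$. Push $\lambda_h,\mu_h,\mu'_h$ forward by $x\mapsto(x_U,x_{U'})$. The domination in (1) is preserved, so $\lambda_h[\Delta_j]\le(C\eta)^{1/N}$. As in Lemma 1, $\mu_h[\Delta_j]\le J(C\eta)^{1/N}$.

Choosing $\eta=C^{-1}(\theta/(2J))^N$ gives (3), and the rest of the proof of Theorem 2 applies. If any two members share a row, (S2) never holds. The last assertion then follows from Theorem 1(ii). $\square$

## A.2 Lower bound

Fix a pair $(f,g)$ that is not separated at order $q$. All constants below may depend on this pair and on $q$. We first derive the theorem from the following lemma, and then prove the lemma.

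**Lemma 2.** *For large $n$, there are an instance with the parameters of Theorem 1(ii) and action set $\{+,-\}$, and models $M_\sigma$ indexed by $\sigma\in\{+,-\}^n$, with these properties.*

*(a) The final state determines a vector $\hat\sigma$, and the return is $\mathbf 1[(a_1,\dots,a_n)=\hat\sigma]$. Under any policy in $M_\sigma$, $\Pr(\hat\sigma\ne\sigma)\le n2^{-n}$.*

*(b) There is a reference process that does not depend on $\sigma$. For any policy, an episode of $M_\sigma$ can be coupled with a reference episode so that, with probability at least $1-3n2^{-n}$, their panels, test results and actions agree and $\hat\sigma=\sigma$.*

**Proof of Theorem 1(ii).** Playing $\sigma$ as the first $n$ actions earns at least $1-n2^{-n}$. For $n\ge6$, a $1/4$-optimal policy must therefore play $\sigma$ with probability at least $3/4-2n2^{-n}\ge1/2$.

Suppose a successful learner uses at most $K$ episodes, and run its output for one more. It plays $\sigma$ at least once with probability at least $1/4$.

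Now draw $\sigma$ uniformly. Couple this run, episode by episode, with a run in the reference process in which all returns are zero. The runs agree until a coupling fails or $\sigma$ is played. The reference run is independent of $\sigma$, so

$$\tfrac14\le(K+1)(3n2^{-n}+2^{-n})\le4n(K+1)2^{-n}.$$

Hence $K\ge2^n/(16n)-1$. $\square$

In our construction, actions affect only the return. We first show that such an environment can keep some variables private.

**Lemma 3 (Private variables).** *Consider a family of models whose dynamics ignore actions. Mark as private some variables that have known deterministic updates and are not parents of unknown slots. Each can be replaced by $O(q^2)$ variables whose test results are independent uniform symbols, independent of the original trajectory. Bounded in-degree is preserved.*

*Proof.* Replace each private variable by $q+1$ *shares*, whose sum in $\mathbb Z_L$ is its value, and $q$ groups of $q+1$ *seeds*. Seeds are drawn independently and uniformly at every step. Initially the shares are uniform subject to their sum.

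At later steps, the first $q$ shares are the sums of the previous step's seed groups. The last share is the updated value minus these $q$ sums. Any known rule that read a private variable now reads the sum of its shares.

Fix any sequence of panels. At every step, each group contains an untested seed. Thus the tested seeds and all the group sums are independent and uniform, given the original trajectory. Each vector of shares is then uniform subject to its sum, so any $q$ of its entries are uniform.

This also covers adaptive testing. A transcript of a deterministic policy determines the panels, and its probability is the probability that those variables take the recorded values. $\square$

Call two laws $(\mu_+,\mu_-)$ on $\Sigma^{2k}$ a *decoy pair* if $\mu_+[T^+]=\mu_-[T^-]$ for all statistics of order $q$. Equivalently, when $z\sim\mu_\sigma$ and $y\sim f_\sigma(\cdot\mid z)$, the law of $(z_W,y)$ is the same for both signs $\sigma$ whenever $|W|\le q$.

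**Lemma 4 (Duality).** *One of the following holds.*

1. *$\Delta>0$ everywhere, and $(\mu,\mu)$ is a decoy pair for some law $\mu$.*
2. *There are points with $\Delta(z^0)=0<\Delta(z^*)$, a number $\beta\in(0,1)$ and laws $\nu_\pm$ such that $\mu_\pm=\beta\delta_{z^*}+(1-\beta)\nu_\pm$ is a decoy pair.*

*Proof.* Suppose $\Delta>0$ everywhere. Since (S2) fails, the linear space of functions $T^+-T^-$ contains no strictly positive function. By Gordan's theorem, some probability vector $\mu$ is orthogonal to this space. This is case 1.

Otherwise choose $z^0$ with $\Delta(z^0)=0$. Let $\mathcal C$ be the polyhedral cone of statistics with $T^+\ge0\ge T^-$. Suppose every $z$ with $\Delta(z)>0$ had some $T\in\mathcal C$ with $T^+(z)>T^-(z)$. The sum of these statistics would satisfy (S1) after rescaling.

Hence there is a $z^*$ with $\Delta(z^*)>0$ such that $T^-(z^*)-T^+(z^*)$ vanishes on $\mathcal C$. By Farkas' lemma, there are nonnegative measures $\tilde\nu_\pm$ with

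$$T^-(z^*)-T^+(z^*)=\tilde\nu_+[T^+]-\tilde\nu_-[T^-]$$

for all $T$. Since $T^+(z^0)=T^-(z^0)$, we obtain

$$(\delta_{z^*}+\delta_{z^0}+\tilde\nu_+)[T^+]=(\delta_{z^*}+\delta_{z^0}+\tilde\nu_-)[T^-].$$

Taking $T=1$ shows that these two measures have the same mass, which is at least two. Normalizing gives case 2. $\square$

Case 2 is the main one. We will use $n$ layers of $m$ gates, each gate applying $f_\sigma$ for a secret sign $\sigma$. Every gate has one of three types:

- An *idle* gate, $\mathsf I$, receives $z^0$.
- A *free* gate, $\mathsf F$, receives $z^*$.
- A *compensating* gate, $\mathsf C$, receives a sample of $\nu_\sigma$.

Only compensating gates require the environment to know $\sigma$. The next two lemmas construct a random schedule of types.

Put $r=2q$. For signed measures on $\{\mathsf I,\mathsf F,\mathsf C\}^m$, write $\equiv$ if all marginals on at most $r$ positions agree. For several layers, allow $r$ positions in each layer. Linear combinations and tensor products preserve $\equiv$.

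Let $B$ be the following *balanced* law. Draw $t$ uniformly from $[0,1]$. Then give the gates independent types, with probabilities $1-t$, $t\beta$ and $t(1-\beta)$ for $\mathsf I$, $\mathsf F$ and $\mathsf C$.

Fix an integer $s\ge1$. For $i=0,\dots,r+1$, let $D_i$ make a uniformly random set of $i\cdot s$ gates free and leave the others idle. Put

$$\Lambda=2^{r+1}-1,\qquad \alpha_i=\binom{r+1}{i}\Big/\Lambda,\qquad \bar D=\sum_{i=1}^{r+1}\alpha_iD_i.$$

The weights $\alpha_1,\dots,\alpha_{r+1}$ sum to one.

Under an exchangeable law, condition on the type counts $N_{\mathsf F}$ and $N_{\mathsf C}$. A specified pattern of $a$ free, $b$ compensating and $c$ idle gates then has probability

$$\frac{(N_{\mathsf F})_a\,(N_{\mathsf C})_b\,(m-N_{\mathsf F}-N_{\mathsf C})_c}{(m)_{a+b+c}},\tag{5}$$

where $(\cdot)_a$ is a falling factorial. For patterns on at most $r$ positions, this is a polynomial of degree at most $r$ in the counts. In particular, these marginals of $D_i$ have degree at most $r$ in $i$. Their $(r+1)$st finite difference vanishes, which gives

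$$\Lambda\sum_{i=1}^{r+1}(-1)^i\alpha_iD_i\equiv-D_0.\tag{6}$$

**Lemma 5 (Compensation).** *There is a constant $C$, depending only on $r$ and $\beta$, such that for $m\ge Cs^2$ there are probability laws $Q_+$ and $Q_-$ with*

$$Q_\pm\equiv B\pm2\Lambda(\bar D-D_0).$$

*Proof.* Use the invertible linear change of coordinates

$$X=\frac{N_{\mathsf F}+N_{\mathsf C}}m,\qquad Y=\frac{(1-\beta)N_{\mathsf F}-\beta N_{\mathsf C}}{\sqrt m}.$$

Apply the law of large numbers and the central limit theorem conditionally on $t$. Under $B$, the pair $(X,Y)$ converges in law to $(t,\sqrt{t\beta(1-\beta)}\,Z)$, where $Z$ is an independent standard normal. This limit has a density on $\mathbb R^2$.

For a polynomial $P(X,Y)$ of degree at most $r$, let $\|P\|$ be the sum of the absolute values of its coefficients. We claim that some $c>0$ satisfies

$$B[|P|]\ge c\|P\|\tag{7}$$

for all such $P$ and all large $m$. Otherwise, along a sequence $m\to\infty$, there are polynomials of norm one with $B[|P_m|]\to0$. Pass to a subsequence whose coefficients converge to those of some $P\ne0$. Then $P$ vanishes almost surely under the limit law, which is impossible for a law with a density.

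Under $D_0$ we have $X=Y=0$. Under $\bar D$ we have $|X|,|Y|\le\xi$, where $\xi=(r+1)s/\sqrt m$. Choose $C$ so that (7) holds and $\xi\le\min\{1,c/(2\Lambda)\}$. Then

$$\big|2\Lambda(\bar D-D_0)[P]\big|\le2\Lambda\xi\|P\|\le B[|P|].$$

By the Hahn–Banach theorem, this functional extends to all functions of the counts with $L^1(B)$ dual norm at most one. So there is a function $\phi$ of the counts with $|\phi|\le1$ and

$$B[\phi P]=2\Lambda(\bar D-D_0)[P]$$

for every $P$ of degree at most $r$.

Let $Q_\pm$ have density $1\pm\phi$ with respect to $B$. These measures are nonnegative and exchangeable. Taking $P=1$ shows that they have mass one, and (5) gives the required marginals. $\square$

Define the **schedule** as follows. Draw $\tau\in[n]$ with probabilities

$$w_\ell=\frac{2^{\ell-1}}{2^n-1},$$

and independently draw $i\in\{1,\dots,r+1\}$ with probabilities $\alpha_i$. Given $(\tau,i)$, draw the layers independently from these laws:

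| Layer | Law of types |
|---|---|
| Before $\tau$ | $D_0$ |
| $\tau$ | $D_i$ |
| $\tau+1$, if it exists | $Q_+$ for even $i$, $Q_-$ for odd $i$ |
| After $\tau+1$ | $B$ |

Layer $\tau$ has at least $s$ free gates, and compensating gates occur only after it.

**Lemma 6 (Cancellation).** *Let*

$$G_\ell=D_0^{\otimes(\ell-1)}\otimes\bar D\otimes B^{\otimes(n-\ell)},\qquad R_\ell=D_0^{\otimes\ell}\otimes B^{\otimes(n-\ell)}.$$

*The law $\Gamma$ of the schedule satisfies*

$$\Gamma\equiv w_1G_1+\sum_{\ell=2}^nw_\ell R_\ell.$$

*Proof.* By Lemma 5 and (6),

$$\sum_{i=1}^{r+1}\alpha_i\,D_i\otimes Q_{(-1)^i}\equiv\bar D\otimes B-2D_0\otimes(\bar D-D_0).$$

Given $\tau=\ell<n$, the schedule is therefore equivalent to $G_\ell-2G_{\ell+1}+2R_{\ell+1}$. Given $\tau=n$, its law is $G_n$. Average over $\tau$. Since $2w_\ell=w_{\ell+1}$, the terms $G_2,\dots,G_n$ cancel. $\square$

**Proof of Lemma 2.** We use $n$ independent blocks, one for each coordinate of the secret vector. We describe one block, writing $\sigma$ for its sign, and begin with case 2 of Lemma 4.

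*Gates.* Each gate has $2k$ public input variables and one public output variable. The inputs of a layer are displayed together for one step. Its outputs are displayed at the next step. At all other times these variables are set to zero by known rules.

The slots producing the outputs are the only unknown slots. If $\sigma=+$, they apply $f$ to the first $k$ inputs. If $\sigma=-$, they apply $g$ to the last $k$ inputs. Both choices are allowed by the library.

*Private memory.* The initial state contains a private tape. It records a schedule, the layer $\tau$, and marks on $s$ free gates of that layer. For each gate it also records two candidate inputs $z^+$ and $z^-$. Both equal $z^0$ for an idle gate, and both equal $z^*$ for a free gate. For a compensating gate they are independent draws from $\nu_+$ and $\nu_-$. The law of the tape does not depend on $\sigma$.

A private register $\hat\sigma$ starts at $+$, and each gate receives $z^{\hat\sigma}$. The register has no effect on the inputs up to and including layer $\tau$.

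*Estimating the secret.* Choose $y^*$ with

$$\kappa=f_+(y^*\mid z^*)-f_-(y^*\mid z^*)>0.$$

After layer $\tau$, the environment computes the frequency of $y^*$ among the marked gates. It sets $\hat\sigma$ by comparing this frequency with the midpoint of the two probabilities, and never changes it again. With $s=\lceil2n/\kappa^2\rceil$, Hoeffding's inequality gives

$$\Pr(\hat\sigma\ne\sigma)\le e^{-s\kappa^2/2}\le2^{-n}.$$

Take $m=\lceil Cs^2\rceil=O(n^2)$. Define the return from the $n$ final registers as in (a). A union bound over the blocks proves (a).

*Size.* Counting and comparing can be done by a circuit of polynomial size, bounded fan-in and depth $O(\log n)$. After every layer, copy the outputs into private variables and evaluate this circuit one level per step. Update the register only if the tape marks that layer as $\tau$. Then display the next layer.

This gives $n\le H=O(n\log n)$, $d=\mathrm{poly}(n)$ and bounded in-degree. None of these known rules depends on $\sigma$. Apply Lemma 3. Tests of the resulting shares and seeds are answered by independent uniform symbols in the reference process too, so we may ignore them.

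*Indistinguishability.* Consider the *ideal* process, in which every gate receives $z^\sigma$. It can be coupled with the real process so that their public variables agree unless some register is set incorrectly. That has probability at most $n2^{-n}$.

Fix a deterministic policy and a possible transcript of panels, test results and actions. Actions do not affect states. The ideal probability of the transcript is therefore a product over blocks of probabilities that specified variables take specified values.

In each layer of a block, the transcript specifies at most $q$ displayed inputs and at most $q$ displayed outputs. It thus involves at most $r=2q$ gates. Given the types, the ideal gates are independent. The conditional probability of the transcript in this block depends only on the types of the gates involved. We may consequently replace $\Gamma$ by the equivalent mixture in Lemma 6.

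Under each $R_\ell$, this probability does not depend on $\sigma$. Idle gates have the same law for both signs. In a balanced layer, conditionally on $t$, the gates are independent with input law

$$(1-t)\delta_{z^0}+t\mu_\sigma.$$

At most $q$ inputs of any gate are tested, and $(\mu_+,\mu_-)$ is a decoy pair. Each gate's contribution is therefore the same for both signs.

Define a reference block to be an ideal block with sign $+$ and type law

$$\frac1{1-w_1}\sum_{\ell=2}^nw_\ell R_\ell.$$

The reference process consists of $n$ independent such blocks. Discarding the nonnegative contribution of $G_1$ in each block shows that every transcript has ideal probability at least $(1-w_1)^n$ times its reference probability. The two transcript laws are thus within total variation distance $nw_1\le2n2^{-n}$.

Combining the two couplings proves (b). Randomized policies are handled by conditioning on their randomness.

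*Case 1 of Lemma 4.* Here each block needs just one layer, whose inputs are independent draws from $\mu$ stored on the tape. Since $\Delta>0$, the complete law of $(z,y)$ differs between the two signs. Choose an event with different probabilities under these laws. Its frequency among $m=O(n)$ gates determines $\sigma$ with error at most $2^{-n}$, again by Hoeffding's inequality.

Compute this estimate privately as before, and pad the horizon to at least $n$. This proves (a). Because $(\mu,\mu)$ is a decoy pair, the transcript law is exactly the same for every secret vector, which proves (b). $\square$
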